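# Sewing shallow quantum circuits without learning them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow quantum circuit $U$ can be learned by estimating constant-size pieces and sewing them into a circuit for $U\otimes U^\dagger$. When the gates are continuous, no finite number of queries determines these pieces. We show that they can nevertheless be applied exactly. For every bounded-degree geometry and constant depth $d$, a single constant-depth local circuit with $O(1)$ forward queries implements $U^\dagger$, with zero error and probability one, for every $n$-qubit depth-$d$ circuit $U$. The same holds for the transpose and the complex conjugate, and for all quantum cellular automata. On a $k$-dimensional lattice, the optimal number of queries for exact reversal is $2^{\Theta(d^k)}$. If the architecture is unknown, exact reversal is still possible in polynomial time. Its query complexity is then $n^{2^{\Theta(d)}}$, and even constant error requires $\Omega(n^{d/(d+1)})$ queries. Our main tool is an antisymmetric boundary condition that turns an open patch of the unknown circuit into an exact isometry.

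## 1 Introduction

Huang, Liu, Broughton, Kim, Anshu, Landau and McClean [1] showed that an unknown constant-depth circuit $U$ can be learned in polynomial time. Their algorithm rests on the sewing identity

$$U\otimes U^\dagger=S\prod_{i=1}^n W_i,\qquad W_i:=(U^\dagger\otimes I)\,S_i\,(U\otimes I),\tag{1}$$

which also appears in the theory of quantum cellular automata [2]. Here $S_i$ swaps the $i$-th qubits of two $n$-qubit registers, and $S=\prod_iS_i$. Each $W_i$ acts on a constant number of qubits, so it can be estimated.

For a known geometry and a *finite* gate set, the authors of [1] prove more: $O(1)$ queries identify every $W_i$ with certainty. This must fail for continuous gates, because finitely many queries cannot identify a real parameter. But identity (1) only requires that the $W_i$ be applied. This suggests a question.

> *Can the pieces $W_i$ be applied exactly, all of them from a constant number of queries, even when they cannot be learned?*

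We show that they can.

**Theorem (Summary of main results).** *Let $U$ be an unknown $n$-qubit constant-depth circuit with arbitrary two-qubit gates. Forward queries to $U$ suffice to implement $U^\dagger$, $U^T$ and $\overline U$ exactly and deterministically, using (1) $O(1)$ queries and constant depth if $U$ is local on a known bounded-degree graph, and (2) polynomial time if the architecture is unknown. In case (2), reversal requires polynomially many queries even at constant error.*

There are two obstacles. First, a patch of a shallow circuit is an open system. Gates that cross its boundary entangle it with its surroundings, so a protocol for reversing small unitaries cannot be run patch by patch. Second, zero error rules out statistical estimates. A gate of angle $10^{-100}$ has to be undone although the protocol will almost certainly never detect it.

### 1.1 Background

**Reversing an unknown unitary.** Deterministic exact reversal was discovered for one qubit by Yoshida, Soeda and Murao [3], and for every dimension by Chen, Mo, Liu, Zhang and Wang [4]. On $n$ qubits it costs $\Theta(4^n)$ queries [4, 5]; see [6] for sharp counts. Decoders for unknown isometries were developed in [7].

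**Structured families.** Mo, Lin and Wang [8] reverse evolutions whose known Pauli generators obey suitable commutation relations. Lai et al. [9] determine the optimal cost for commuting generators. They also give a protocol with $O(\dim\mathcal A)$ queries, where $\mathcal A$ is the algebra generated by the family. These are the closest earlier results. For depth-two brickwork circuits, $\mathcal A$ is already the full matrix algebra. We know of no earlier exact protocol for this class with subexponentially many queries.

**Approximate reversal.** Learning $U$ gives $U^\dagger$ to error $\varepsilon$ from $O(n^2\log n/\varepsilon^2)$ queries [1], with a better dependence on $\varepsilon$ at very high precision [10]. Refocusing sequences have cost polylogarithmic in $1/\varepsilon$ at fixed dimension [11]. Reversal of pair interactions that can be interrupted at arbitrarily short times was studied in [12]. Our black box cannot be interrupted.

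**Purifying channels.** Permutation symmetry isolates the entanglement between many copies of a system and their environments. This idea underlies universal entanglement concentration [13] and the random dilation superchannel [14, 15]. The latter turns one parallel batch of channel queries into queries to a random isometry. It yields an exact but probabilistic recovery map for channels of minimal Kraus rank [15], a class that includes our local channels. We build on the same idea, with an input state that makes every batch produce the *same* isometry.

### 1.2 Our results

#### 1.2.1 Geometrically local circuits

**Theorem 1** (Exact reversal with constantly many queries; see Theorems 4 and 6). *An unknown constant-depth circuit on a known bounded-degree graph can be reversed exactly by a constant-depth, geometrically local circuit with $O(1)$ queries and $O(n)$ ancillas. For depth $d$ on a large lattice of fixed dimension $k$, the optimal number of queries is $2^{\Theta(d^k)}$.*

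Thus any algorithm that queries $U$, $U^\dagger$, $U^T$ and $\overline U$ can be run with forward queries alone, at constant overhead and with exactly the same output. For example, $t$ steps of an unknown Floquet circuit can be undone with $O(t)$ queries, however large $n$ and $t$ are. The protocol also applies to quantum cellular automata that are not circuits.

#### 1.2.2 Circuits with unknown architecture

Arbitrarily weak gates make it impossible to learn the architecture exactly. Exact reversal remains efficient.

**Theorem 2** (Exact reversal in polynomial time; see Theorems 5 and 6). *An unknown circuit of constant depth $d$, with gates between arbitrary pairs of qubits, can be reversed exactly in polynomial time. The optimal number of queries is $n^{2^{\Theta(d)}}$.*

Allowing error does not remove the polynomial dependence on $n$.

**Theorem 3** (The geometry must be known; see Theorem 7). *Reversing depth-$d$ circuits of unknown architecture to error $1/3$ requires $\Omega(n^{d/(d+1)})$ queries.*

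### 1.3 Discussion

**Reversing versus learning.** With known geometry, exact reversal has constant cost, while exact learning is impossible. With unknown architecture and $d\ge5$, exact reversal needs $\Omega(n^4)$ queries, which is more than learning to constant error needs.

**Resources.** As in [3, 4], the control gates are arbitrary known unitaries and are applied perfectly. Our ancillas end uncorrelated with the data, but they are not returned to their initial state. The constants are large, and the lower bounds show that an exponential dependence on the lightcone volume cannot be avoided on lattices.

**Open questions.** Can a constant-query protocol also restore its ancillas? Does constant-error reversal with unknown architecture require $\Omega(n)$ queries at some fixed depth?

## 2 Technical overview

### 2.1 Applying one piece

Suppose $W_i$ acts on a set $A$ of system qubits and on qubit $i'$ of the second register. Put the data in $A$, put $|0\rangle$ elsewhere, and query $U$. This applies an unknown isometry $V$ with constant input dimension. Since $S_iU=UW_i$, applying $S_i$ turns $V\psi$ into $VW_i\psi$. An unknown isometry can be decoded exactly, at a cost that depends only on its input dimension. Decoding leaves $W_i\psi$.

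This uses the entire output of each query for a single $i$, so it costs $\Theta(n)$ queries in total.

### 2.2 Applying all pieces at once

For many sites to share a query, each must keep only a bounded patch of the output. The encoding then becomes

$$\rho\mapsto v(\rho\otimes\sigma_C)v^\dagger .$$

Here $v$ is an unknown unitary, and $C$ is an unknown subsystem of a ring $R\cong C\otimes E$ around $A$. The other factor $E$ leaves the patch, so $\sigma_C$ is generally mixed.

Such a channel is reversible, but calls to it need not suffice for exact decoding. For example, let it apply either the identity or an unknown unitary, each with probability $1/2$, and report which. With positive probability, the data receive the unknown unitary and every later call applies the identity.

Our solution is to make $q=\dim R$ calls in parallel, with the $q$ rings in their totally antisymmetric state. This state is invariant under collective unitaries, a property also used for complex conjugation in [16]. It therefore looks the same for every factorization $R\cong C\otimes E$. Moreover, its restriction to the $q$ lost systems lies in a *single* irreducible representation of the permutation group. If the data are inserted symmetrically, Schur's lemma confines all entanglement with the outside to a known tensor factor of our registers. Discarding that factor leaves an isometry. We call this step *sealing* the boundary.

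### 2.3 Unknown architecture

Here the support of $W_i$ is unknown, but its Choi state lies in the known, polynomial-dimensional span of low-weight Pauli strings. The method of Section 2.1 lets us prepare this state and reflect about it. Amplitude amplification then converts the Choi state into the operator.

## 3 Preliminaries

We write $\mathcal U$ for the channel of a unitary $U$. A set of qubits and its Hilbert space share a name, and $\mathcal A_X$ is the algebra of operators supported on $X$. Identity factors are often omitted.

**Definition 1** (Protocols). A *$T$-query protocol* is a circuit independent of $U$ that uses ancillas, makes $T$ uncontrolled calls to $U$, and discards some registers. Let $\mathcal R_U$ be the resulting channel. The protocol *reverses $U$ with error $\varepsilon$* if $\|\mathcal R_U-\mathcal U^\dagger\|_\diamond\le\varepsilon$, and *exactly* if $\varepsilon=0$.

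A subroutine *applies an isometry $V$ exactly on a subspace* if it maps every state $\rho$ on that subspace to $V\rho V^\dagger$. By linearity, this remains true for inputs entangled with other registers. We never apply a controlled version of a subroutine that contains a query.

**Definition 2** (Range and locality). For a graph on the qubits, let $L_t(i)$ be the ball of radius $t$ around $i$, and let $\ell_t=\max_i|L_t(i)|$. A unitary $U$ has *range $r$* if $U^\dagger\mathcal A_{\{i\}}U\subseteq\mathcal A_{L_r(i)}$ for all $i$. Without reference to a graph, $U$ has *locality $w$* if each $U^\dagger P_iU$, for $P\in\{X,Y,Z\}$, is a linear combination of Pauli strings of weight at most $w$.

A geometrically local circuit of depth $d$ has range $d$. Any unitary implemented in depth $d$ has locality $2^d$, even if its circuit uses hidden clean ancillas. If $U$ has range $r$, so does $U^\dagger$. Indeed, for $j\notin L_r(i)$, the relation $[U^\dagger P_jU,Q_i]=0$ gives $[P_j,UQ_iU^\dagger]=0$.

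Identity (1) follows from $\prod_iW_i=(U^\dagger\otimes I)S(U\otimes I)$. The $W_i$ are commuting Hermitian unitaries, and

$$W_i=\tfrac12\sum_{P\in\{I,X,Y,Z\}}U^\dagger P_iU\otimes P_{i'} .\tag{2}$$

Let $\omega_a\in(\mathbb C^a)^{\otimes a}$ be the totally antisymmetric unit vector. It satisfies $g^{\otimes a}\omega_a=\det(g)\,\omega_a$.

**Fact 1** (Schur–Weyl duality). *If $e$ divides $q$, the vectors in $(\mathbb C^e)^{\otimes q}$ fixed by $g^{\otimes q}$ for all $g\in\mathrm{SU}(e)$ form an irreducible representation of the permutation group $\mathfrak S_q$. Its Young diagram is the rectangle with $e$ rows.*

**Fact 2** (Exact amplitude amplification [17, Section 2.1]). *Let $\alpha,\beta$ be unit vectors with $\beta^\dagger\alpha=s>0$. Some product of $O(1/s)$ rotations $e^{\mathrm i\varphi\alpha\alpha^\dagger}$ and $e^{\mathrm i\varphi\beta\beta^\dagger}$, times a global phase, maps $\alpha$ to $\beta$. All the angles depend only on $s$.*

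Fact 2 also holds for isometries $\alpha,\beta$ with $\beta^\dagger\alpha=sI$. For each $\psi$, the rotations preserve the span of $\alpha\psi$ and $\beta\psi$, and their matrices there do not depend on $\psi$.

## 4 Reversing shallow quantum circuits from forward queries

### 4.1 Results

**Theorem 4** (Geometrically local circuits). *Fix a bounded-degree graph on $n$ qubits and a constant $r$. There is a protocol with at most*

$$3\,\ell_{6r}\,2^{\ell_r+\ell_{3r}}$$

*queries that implements $U\otimes U^\dagger$ exactly for every $U$ of range $r$. It uses $O(1)$ ancillas per site, and its other gates form $O(1)$ geometrically local layers. The same holds for $\overline U\otimes U^T$, with the number of queries multiplied by $O(2^{\ell_r})$.*

**Theorem 5** (General circuits). *Fix a constant $w$. There are protocols with $O(n^{9w/2+1})$ queries and $n^{O(w)}$ two-qubit gates that implement $U\otimes U^\dagger$ and $\overline U\otimes U^T$ exactly for every $n$-qubit unitary $U$ of locality $w$.*

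To obtain a single tensor factor, initialize the other register arbitrarily and discard it.

### 4.2 Techniques

#### 4.2.1 The local channel

Let $U$ have range $r$, fix a site $i$, and set

$$A=L_r(i),\qquad B=L_{2r}(i),\qquad R=L_{3r}(i)\setminus A .$$

The output of $U$ on $B$ depends only on the input on $A\cup R$. Let $\mathcal E_i$ be the resulting channel from $A\otimes R$ to $B$. Its structure follows from a standard argument with operator algebras, as in [18].

**Lemma 1** (Structure of the local channel). *There are spaces $C$ and $E$, of dimensions $2^{|B|-|A|}$ and $2^{|A|+|R|-|B|}$, and unitaries $u:R\to C\otimes E$ and $v:A\otimes C\to B$, such that*

$$\mathcal E_i(\rho)=v\,\mathrm{Tr}_E(u\rho u^\dagger)\,v^\dagger,\qquad S_i\,v=v\,(W_i\otimes I_C).\tag{3}$$

*Proof.* Put $\mathcal N=U^\dagger\mathcal A_BU$. Both $U$ and $U^\dagger$ have range $r$, so $\mathcal A_A\subseteq\mathcal N\subseteq\mathcal A_A\otimes\mathcal A_R$. Expand $O\in\mathcal N$ as $\sum_{jl}e_{jl}\otimes O_{jl}$, where the $e_{jl}$ are matrix units on $A$. Then $I\otimes O_{jl}=\sum_me_{mj}Oe_{lm}\in\mathcal N$. Hence $\mathcal N=\mathcal A_A\otimes\mathcal C$ for a unital $*$-subalgebra $\mathcal C\subseteq\mathcal A_R$.

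Since $\mathcal N$ is a full matrix algebra of size $2^{|B|}$, the algebra $\mathcal C$ is a full matrix algebra of size $2^{|B|-|A|}$. Choose $u$ so that $u\mathcal Cu^\dagger=\mathcal A_C\otimes I_E$. Every $*$-isomorphism between full matrix algebras is conjugation by a unitary. So there is a $v$ with

$$U^\dagger OU=u^\dagger(v^\dagger Ov\otimes I_E)u\qquad\text{for all }O\in\mathcal A_B .$$

This is the first identity in the Heisenberg picture. For $O=P_i$, the left side acts only on $A$, so $v^\dagger P_iv=(U^\dagger P_iU)\otimes I_C$. Equation (2) now gives the second identity. ∎

The unitaries $u$ and $v$ are unknown, but the dimensions of $C$ and $E$ depend only on the graph and $r$.

#### 4.2.2 Sealing the boundary

The next lemma is the central step.

**Lemma 2** (Sealing). *There are a Hilbert space $N$, a unitary $\widehat S$ on $N\otimes i'$, and a circuit with $q=2^{|R|}$ calls to $\mathcal E_i$, all independent of $U$, with the following property. The circuit exactly applies an isometry $V:A\to N$ that satisfies*

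$$\widehat S\,V=V\,W_i .\tag{4}$$

*Proof.* Introduce a pointer register $J=\mathbb C^q$ and the isometry

$$\iota\psi=\frac1{\sqrt q}\sum_{j=1}^q|j\rangle_J\otimes|0\rangle^{\otimes(j-1)}\otimes\psi\otimes|0\rangle^{\otimes(q-j)}\ \in\ J\otimes A^{\otimes q}.$$

Prepare $\iota\psi\otimes\omega_q$, with $\omega_q$ on $R^{\otimes q}$, and apply $\mathcal E_i^{\otimes q}$. We now hold the register $M=J\otimes B^{\otimes q}$. By Lemma 1, its state is obtained by tracing $E^{\otimes q}$ out of

$$\Xi\psi:=v^{\otimes q}\big(\iota\psi\otimes u^{\otimes q}\omega_q\big)\in M\otimes E^{\otimes q}.$$

The map $\Xi$ is an isometry, and its range has two symmetries.

*Permutations.* Let $\mathfrak S_q$ permute the copies and the pointer values simultaneously. The vector $\iota\psi$ is invariant, $\omega_q$ transforms by the sign, and $u^{\otimes q}$ and $v^{\otimes q}$ commute with permutations. So $\Xi\psi$ transforms by the sign.

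*Unitaries on the lost systems.* For $g\in\mathrm{SU}(E)$, the operator $u^\dagger(I_C\otimes g)u$ has determinant one. Its $q$-th tensor power therefore fixes $\omega_q$. As $v$ does not act on $E$, we obtain $(I_M\otimes g^{\otimes q})\,\Xi\psi=\Xi\psi$. Thus $\Xi\psi\in M\otimes K$, where $K\subseteq E^{\otimes q}$ is the space of $\mathrm{SU}(E)$-invariant vectors. By Fact 1, $K$ is an irreducible representation of $\mathfrak S_q$, and its type is known.

Decompose $M=\bigoplus_\lambda N_\lambda\otimes[\lambda]$, where the $[\lambda]$ are the irreducible representations of $\mathfrak S_q$. This change of basis does not depend on $U$. Let $[\mu]\cong K^*\otimes\mathrm{sgn}$. By Schur's lemma, the vectors of $[\lambda]\otimes K$ that transform by the sign form a line $\mathbb C\Phi$ if $\lambda=\mu$, and vanish otherwise. Taking $\|\Phi\|=1$, we get

$$\Xi\psi=(V\psi)\otimes\Phi$$

for an isometry $V:A\to N:=N_\mu$. The circuit performs the change of basis and discards $[\mu]$. It applies $V$ exactly, and $V$ is the same in every run.

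It remains to construct $\widehat S$. On $M\otimes i'$, let $\widetilde S$ swap $i'$ with qubit $i$ of copy $j$ when the pointer equals $j$. This unitary commutes with $\mathfrak S_q$. It therefore acts on $(N\otimes i')\otimes[\mu]$ as $\widehat S\otimes I$, for a known unitary $\widehat S$. The pointer marks the copy that holds the data, so the second identity in (3) gives $\widetilde S\,\Xi=\Xi\,W_i$. This is (4). ∎

#### 4.2.3 Decoding an unknown isometry

The next lemma is the algorithm of Chen et al. [4], adapted to isometries. Such adaptations are due to Yoshida, Soeda and Murao [7]. We give a direct proof because we also need the gate count.

**Lemma 3** (Exact decoding). *Let $V:\mathbb C^a\to\mathbb C^b$ be an unknown isometry, with $a\ge2$. A circuit with fewer than $3a^2$ calls to $V$ and $\mathrm{poly}(a,\log b)$ other gates maps $V\psi$ to $\psi$ exactly, for all $\psi$.*

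*Proof.* Regard $\mathbb C^a$ as a subspace of $\mathbb C^b$. Use a block $1$ of $a-1$ qudits and two single qudits $2$ and $3$. Write $V_1$ for $V^{\otimes(a-1)}$ on block $1$. Let $\Pi_{12}$ and $\Pi_{13}$ be the projectors onto the antisymmetric subspaces of the indicated $a$ qudits. Define isometries

$$\alpha\psi=(\omega_a)_{12}\otimes\psi_3,\qquad\beta\psi=(\omega_a)_{13}\otimes\psi_2 .$$

On $(\mathbb C^a)^{\otimes(a+1)}$ we have $\Pi_{12}=\alpha\alpha^\dagger$ and $\Pi_{13}=\beta\beta^\dagger$. The last qudit of $\omega_a$ is maximally entangled with the others, so $\beta^\dagger\alpha=I/a$. Put $s=1/a=\sin\Delta$ and $c=\cos\Delta$, and define

$$\alpha^\perp=(\beta-s\alpha)/c,\qquad\beta^\perp=(\alpha-s\beta)/c .$$

These are isometries with $\Pi_{12}\alpha^\perp=0$ and $\Pi_{13}\beta^\perp=0$. They satisfy

$$\alpha=c\beta^\perp+s\beta,\qquad\alpha^\perp=-s\beta^\perp+c\beta .\tag{5}$$

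On the span of the ranges of $\alpha$ and $\beta$, the projector onto the range of $\beta^\perp$ is $I-\Pi_{13}$. Apply Fact 2 to the pair $(\beta^\perp,\alpha)$, and then swap qudits $2$ and $3$. This gives a unitary $G$ with $G\beta^\perp=\beta$. It is a linear combination of permutations, so it is defined in every local dimension and commutes with $V^{\otimes(a+1)}$.

*One round.* Suppose the state is $V_1V_3(x\beta^\perp+y\beta)\psi$, and let $\Omega=V^{\otimes a}\omega_a$.

1. Coherently record $\Pi_{13}$ in a flag qubit, and multiply flag $1$ by a chosen phase $e^{\mathrm i\chi}$. The two branches are $x\,V_1V_3\beta^\perp\psi$ and $e^{\mathrm i\chi}y\,\Omega_{13}\otimes\psi_2$.
2. Add fresh registers $1',2'$. On flag $0$, prepare $\omega_a$ in them. On flag $1$, apply $\alpha^\perp$ to qudit $2$, with output registers $(1',2',2)$.
3. Call $V$ on qudit $2$. Then, on flag $0$, apply $G$ to $(1,2,3)$. The branches are now $x\,\Omega_{13}\otimes V_2(\alpha\psi)_{1'2'2}$ and $e^{\mathrm i\chi}y\,\Omega_{13}\otimes V_2(\alpha^\perp\psi)_{1'2'2}$.
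4. Erase the flag using $\Pi_{1'2'}$, which distinguishes the branches. Discard $\Omega_{13}$. Call $V$ on each qudit of block $1'$, and rename $(1',2',2)$ as $(1,2,3)$.

A round uses $a$ calls. By (5), it preserves the form of the state and acts as

$$(x,y)\mapsto(cx-se^{\mathrm i\chi}y,\ sx+ce^{\mathrm i\chi}y).$$

*The schedule.* From $V\psi$, use $a-1$ calls to prepare $V_1V_3\alpha\psi$, for which $(x,y)=(c,s)$. Let $t=\lceil\pi/(2\Delta)\rceil\le2a$ and $\theta=\pi/2-(t-1)\Delta\in(0,\Delta]$. The first round gives $|y|=sc\,|1+e^{\mathrm i\chi}|$, which ranges over $[0,\sin2\Delta]$. Choose $\chi$ so that $|y|=\sin\theta$.

In each later round, choose $\chi$ to align the phases of $x$ and $y$. Then $\arcsin|y|$ increases by $\Delta$. After $t$ rounds, $|y|=1$ and the state is $\Omega_{13}\otimes\psi_2$ up to a fixed phase. The number of calls is $a-1+at<3a^2$.

*Gate count.* To obtain $\omega_j$ from $\omega_{j-1}$, append the symbol $j$ and prepare a uniform superposition of positions $p\le j$. Swap positions $p$ and $j$, with a minus sign if $p\ne j$. Then erase $p$ by locating the symbol $j$.

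To record an antisymmetric projector, proceed as in [19]. Prepare a uniform superposition of permutations, apply the signed permutation conditionally, and unprepare the superposition. Record whether the control register is zero, and undo the first three operations.

Both constructions are exact and have polynomial size. The unitary $G$ and the isometry $\alpha^\perp=\mathrm{SWAP}_{23}\,G^\dagger\beta$ use them a constant number of times. ∎

#### 4.2.4 From the Choi state to the operator

Write $|Q\rangle\!\rangle=(Q\otimes I)|I\rangle\!\rangle$, where $|I\rangle\!\rangle$ is the normalized maximally entangled state. For a set $\mathcal P$ of Hermitian Pauli strings, let $\mathcal K(\mathcal P)$ be the span of the orthonormal vectors $|Q\rangle\!\rangle$ with $Q\in\mathcal P$. The following is a variant of oblivious amplitude amplification [20].

**Lemma 4** (Extension to all inputs). *Let $\mathcal P$ be a known set of Pauli strings containing $I$, and let $W$ be an unknown Hermitian unitary in its span. Suppose a subroutine applies $W\otimes I$ exactly on*

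$$\mathcal L=\mathcal K(\mathcal P)+(W\otimes I)\mathcal K(\mathcal P).$$

*Then $O(\sqrt{|\mathcal P|})$ calls suffice to apply either $W$ or $\overline W$ exactly to an arbitrary input. The number of other gates is polynomial in $|\mathcal P|$ and the number of qubits.*

*Proof.* Write $W=\sum_Qw_QQ$, with real $w_Q$. The space $\mathcal L$ contains $|I\rangle\!\rangle$ and is invariant under $W\otimes I$. So one call prepares $|W\rangle\!\rangle$. Two calls, with a phase rotation about $|I\rangle\!\rangle$ between them, perform on $\mathcal L$ a phase rotation about $|W\rangle\!\rangle$.

On $\mathcal K(\mathcal P)$ tensored with the data register, define

$$\Lambda=\sum_{Q\in\mathcal P}|Q\rangle\!\rangle\langle\!\langle Q|\otimes Q,\qquad\alpha\psi=\Lambda\big(|W\rangle\!\rangle\otimes\psi\big),\qquad\beta\psi=\xi\otimes W\psi,$$

where $\xi=|\mathcal P|^{-1/2}\sum_Q|Q\rangle\!\rangle$. Then

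$$\beta^\dagger\alpha=|\mathcal P|^{-1/2}\,W^\dagger\sum_Qw_QQ=|\mathcal P|^{-1/2}I .$$

We can rotate about both projectors

$$\alpha\alpha^\dagger=\Lambda\big(|W\rangle\!\rangle\langle\!\langle W|\otimes I\big)\Lambda,\qquad\beta\beta^\dagger=\xi\xi^\dagger\otimes I,$$

and both rotations keep the first register in $\mathcal K(\mathcal P)$. Fact 2 converts $\alpha\psi$ into $\xi\otimes W\psi$.

Since $\overline W=\sum_Qw_Q\overline Q$, replacing the last $Q$ in $\Lambda$ by $\overline Q$ implements $\overline W$ instead. ∎

### 4.3 Geometrically local circuits (Proof of Theorem 4)

*One site.* Apply the circuit of Lemma 2 to the data on $A$, apply $\widehat S$, and decode with Lemma 3. Each call to $V$ made by the decoder is supplied by Lemma 2. By (4), the net effect on $A\otimes i'$ is exactly $W_i$. The number of calls to $\mathcal E_i$ is at most

$$3\cdot4^{|A|}\cdot2^{|R|}\le3\cdot2^{\ell_r+\ell_{3r}} .$$

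*Many sites.* Greedily color the sites with at most $\ell_{6r}$ colors, so that sites of the same color are at distance greater than $6r$. Their balls $L_{3r}(i)$ are then disjoint. For operators $O_i$ on the corresponding sets $L_{2r}(i)$,

$$U^\dagger\Big(\bigotimes_iO_i\Big)U=\prod_iU^\dagger O_iU=\bigotimes_i\mathcal E_i^\dagger(O_i).$$

So one query to $U$ implements $\bigotimes_i\mathcal E_i$ over a whole color class. The remaining inputs are set to $|0\rangle$, and the remaining outputs are discarded.

Run the procedures for one color in parallel, padding the shorter ones with dummy calls. Do this for each color, and then apply $S$. By (1), the result is $U\otimes U^\dagger$, with the stated number of queries.

Every other operation for site $i$ acts on $L_{3r}(i)$ and on constantly many ancillas, which we place at $i$. It can therefore be compiled exactly into constantly many local two-qubit gates.

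Finally, apply Lemma 4 with $\mathcal P$ the set of all Pauli strings on $A\cup\{i'\}$. It converts $O(2^{|A|})$ uses of $W_i$ into $\overline{W_i}$, and this can again be done in parallel over a color class. The complex conjugate of (1) gives $\overline U\otimes U^T$. ∎

### 4.4 General circuits (Proof of Theorem 5)

Fix $i$. Let $\mathcal P_t$ be the set of Pauli strings on the $n$ system qubits and $i'$ whose weight on the system is at most $t$. By (2), $W_i$ lies in the span of $\mathcal P_w$. Hence the space $\mathcal L$ of Lemma 4, for $\mathcal P=\mathcal P_w$, lies in the known space $\mathcal K(\mathcal P_{2w})$. The latter has dimension $a=O(n^{2w})$.

Let $Y:\mathbb C^a\to\mathcal K(\mathcal P_{2w})$ send basis vectors to the vectors $|Q\rangle\!\rangle$. A lookup table followed by a change to the Bell basis implements $Y$ with $n^{O(w)}$ gates. One query implements the isometry $V=(U\otimes I)Y$.

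For $\zeta\in\mathcal L$, we have $W_i\zeta\in\mathcal L\subseteq\mathcal K(\mathcal P_{2w})$, and therefore

$$S_iU\zeta=UW_i\zeta=V\big(Y^\dagger W_i\zeta\big).$$

So applying $U$, then $S_i$, then the decoder of Lemma 3, and then $Y$, implements $W_i$ exactly on $\mathcal L$. This costs $O(n^{4w})$ queries.

By Lemma 4, $O(n^{w/2})$ uses of this subroutine implement $W_i$ or $\overline{W_i}$ on arbitrary inputs. Repeat for all $n$ sites and use (1). The total is $O(n^{9w/2+1})$ queries. The output of $V$ has $2n+2$ qubits, so the gate count is $n^{O(w)}$. ∎

## 5 Hardness for exact reversal

**Theorem 6.** *Suppose a $T$-query protocol exactly reverses every ancilla-free circuit of depth $d$ in one of the following classes.*

1. *For circuits on a $k$-dimensional lattice containing a box of side $L=\lceil d/(2k)\rceil$, we have $T\ge2^{L^k}-1$.*
2. *For circuits of arbitrary architecture, we have $T\ge\sum_{j=1}^m\binom nj$, where $m=2^{\lfloor(d-1)/2\rfloor}$.*

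On a lattice, $\ell_t\le(2t+1)^k$. So Theorems 4–6 imply Theorems 1 and 2.

Label basis states by $z\in\{\pm1\}^n$. For a set $F$ of qubits, write $Z_F=\prod_{j\in F}Z_j$ and $z_F=\prod_{j\in F}z_j$. Keeping all discarded registers, we can write any protocol as an isometry

$$\Gamma(U)=G_T(U\otimes I)G_{T-1}\cdots G_1(U\otimes I)G_0,$$

where the $G_t$ are fixed isometries. We use the differentiation method of Odake, Yoshida and Murao [5].

**Lemma 5.** *Let $\mathcal F$ be a family of sets of qubits. If a protocol exactly reverses $e^{\mathrm i\theta Z_FZ_{F'}}$ for all real $\theta$ and all $F,F'\in\mathcal F$, then $T\ge|\mathcal F|-1$.*

*Proof.* Let $J_t=G_{t-1}\cdots G_0$ and $\Psi(H)=\sum_{t=1}^TJ_t^\dagger(H\otimes I)J_t$. The linear map $\Psi$ is positive, and $\Psi(I)=TI$.

For $H=Z_FZ_{F'}$, exactness gives $\Gamma(e^{\mathrm i\theta H})=e^{-\mathrm i\theta H}\otimes g(\theta)$, where $g(\theta)$ is a smooth unit vector. Differentiate at $\theta=0$ and multiply on the left by $\Gamma(I)^\dagger$. This shows that $\Psi(H)+H$ is a multiple of $I$. By linearity, the same holds for

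$$H_z=\Big(\frac1{|\mathcal F|}\sum_{F\in\mathcal F}z_FZ_F\Big)^2 .$$

We have $H_z\ge0$ and $\langle z|H_z|z\rangle=1$, so $\Psi(H_z)+H_z\ge I$. The average of $H_z$ over $z$ is $I/|\mathcal F|$. Averaging the inequality gives $(T+1)/|\mathcal F|\ge1$. ∎

*Proof of Theorem 6.* For part 1, let $\mathcal F$ consist of all subsets of the box. Given a $Z$-string and an edge $(j,j')$, conjugation by a CNOT, a SWAP or the identity on that edge gives a $Z$-string that avoids $j$. Sweep in this way along each coordinate direction in turn, treating parallel lines simultaneously. After $k(L-1)$ layers, any nontrivial $Z_F$ has become a single $Z$. Hence $e^{\mathrm i\theta Z_F}$ has depth at most $2k(L-1)+1\le d$, and Lemma 5 applies.

For part 2, let $\mathcal F$ consist of all sets of size at most $m$. The string $Z_FZ_{F'}$ has weight at most $2m$, and $\log_2m$ layers of CNOTs reduce its weight to at most two. Its rotations therefore have depth at most $2\log_2m+1\le d$. Apply Lemma 5 again. ∎

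## 6 Hardness for approximate reversal

**Theorem 7.** *Suppose a $T$-query protocol has error at most $1/3$ on every unitary in one of the following classes.*

1. *For unitaries of range $r$, on a graph containing $m$ qubits at pairwise distance at most $r$, we have $T+1\ge2^{m/2}/45$.*
2. *For ancilla-free circuits of depth $d$ and arbitrary architecture, we have $T+1>n^{d/(d+1)}/320$.*

On a $k$-dimensional lattice, part 1 gives $T=2^{\Omega(r^k)}$. So for quantum cellular automata, constant error and zero error cost the same up to a constant factor in the exponent.

### 6.1 A phase that cannot run backwards

For a basis state $x$, let

$$g_x(U)=(\langle x|U\otimes I)\,\Gamma(U)\,|x\rangle .$$

This is a vector of norm at most one in the discarded registers. Fix a basis state $y$ and put

$$f_z(U)=\langle g_y(U),g_z(U)\rangle=\langle z|\,U\,\mathcal R_U(|z\rangle\langle y|)\,U^\dagger\,|y\rangle .$$

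We always have $|f_z|\le1$, and $f_z$ does not depend on the global phase of $U$. If $U$ is reversed with error $\varepsilon$, then $|1-f_z(U)|\le\varepsilon$.

The next lemma combines the hybrid argument of [21] with the fact that forward queries produce frequencies of only one sign. For related uses of that fact, see [9, 22].

**Lemma 6.** *Let $(H,z)$ be a random pair such that $H\ge0$ is diagonal, $H|z\rangle=|z\rangle$, and $\mathbb EH^2\le\gamma^2I$. Let $D$ be an independent random diagonal unitary. If*

$$\big|1-\mathbb Ef_z(De^{\mathrm i\phi H})\big|\le\tfrac12\qquad\text{for all }|\phi|\le8,$$

*then $T+1\ge1/(45\gamma)$.*

*Proof.* The vector $g_y(U)$ involves $T+1$ applications of $U$. Let $\zeta_t$ be the state before the $t$-th application when $U=D$. It is independent of $(H,z)$. Replacing the applications one at a time gives

$$\mathbb E\big\|g_y(De^{\mathrm i\phi H})-g_y(D)\big\|\le|\phi|\sum_{t=1}^{T+1}\mathbb E\|(H\otimes I)\zeta_t\|\le(T+1)\gamma|\phi| .$$

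Define $h(\phi)=\mathbb E\langle g_y(D),g_z(De^{\mathrm i\phi H})\rangle$. Then $|h|\le1$ everywhere, and $|1-h|\le\frac12+8(T+1)\gamma$ on $[-8,8]$.

For fixed $D$, $H$ and $z$, the vector $g_z(De^{\mathrm i\phi H})$ is a finite sum of terms proportional to $e^{\mathrm i\nu\phi}$ with $\nu\ge1$. Indeed, the first $T$ applications contribute nonnegative frequencies, and the last contributes exactly $1$.

The Fejér kernel $p(\phi)=(1-\cos\phi)/(\pi\phi^2)$ is a probability density with Fourier transform $\max(1-|\nu|,0)$. Hence $\int ph=0$. The mass of $p$ outside $[-8,8]$ is at most $1/(2\pi)$. Therefore

$$1=\int p\,(1-h)\le\frac12+8(T+1)\gamma+\frac1\pi,$$

which gives $(T+1)\gamma>1/45$. ∎

### 6.2 Replacing many weak gates by a few strong ones

We want to apply Lemma 6 to an all-to-all Ising interaction, which is not shallow. The next lemma shows that a random background makes it indistinguishable from a sparse interaction. Trading small rotations for rare large ones is familiar from probabilistic angle interpolation [23]. Here the background makes all the probabilities nonnegative.

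**Lemma 7** (Exact sparsification). *Let $N\ge1$ be an integer and let $\lambda>0$. There are real random variables $X_\eta$, for $|\eta|\le\lambda$, such that $\Pr[X_\eta\ne0]\le\lambda N$ and*

$$\mathbb Ef(X_\eta)=\mathbb Ef(X_0+\eta)$$

*for every trigonometric polynomial $f$ of degree at most $N$.*

*Proof.* The interpolation formula of M. Riesz [24] states that such polynomials satisfy

$$f'(0)=\sum_{j=1}^{2N}c_jf(t_j),\qquad t_j=\frac{(2j-1)\pi}{2N},\qquad c_j=\frac{(-1)^{j+1}}{4N\sin^2(t_j/2)} .$$

Taking $f=1$ and $f(t)=\sin Nt$ gives $\sum_jc_j=0$ and $\sum_j|c_j|=N$.

Let $X_\eta=\sum_jt_jn_j$, where the $n_j$ are independent Poisson variables with means $\lambda|c_j|+\eta c_j\ge0$. The means sum to $\lambda N$, which bounds $\Pr[X_\eta\ne0]$. For integers $|\nu|\le N$,

$$\mathbb Ee^{\mathrm i\nu X_\eta}=\exp\Big(\sum_j(\lambda|c_j|+\eta c_j)(e^{\mathrm i\nu t_j}-1)\Big)=e^{\mathrm i\nu\eta}\,\mathbb Ee^{\mathrm i\nu X_0}.$$

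The claim follows by linearity. ∎

### 6.3 Lower bounds at constant error (Proof of Theorem 7)

*Part 1.* Choose $z$ uniformly, and let $H$ project onto the basis states that agree with $z$ on the given $m$ qubits. Then $e^{\mathrm i\phi H}$ has range $r$, and $\mathbb EH^2=2^{-m}I$. Apply Lemma 6 with $D=I$.

*Part 2.* Suppose that $T+1\le n^{d/(d+1)}/320$. For angles $\theta=(\theta_{jl})_{j<l}$, let

$$U_\theta=\exp\Big(\mathrm i\sum_{j<l}\theta_{jl}Z_jZ_l\Big).$$

In each angle, $f_z(U_\theta)$ is a trigonometric polynomial of degree at most $N=2T+2$. Use Lemma 7 with this $N$ and $\lambda=16/n^2$. Let $D=U_{\theta^0}$, where the angles $\theta^0_{jl}$ are independent copies of $X_0$.

Choose $z$ uniformly and set $H=\big(\frac1n\sum_jz_jZ_j\big)^2$. Then $H\ge0$, $H|z\rangle=|z\rangle$ and $\mathbb EH^2\le3I/n^2$. Up to a global phase, $De^{\mathrm i\phi H}=U_{\theta^0+\eta}$, where $\eta_{jl}=2\phi z_jz_l/n^2$.

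Fix $z$ and $|\phi|\le8$, so that $|\eta_{jl}|\le\lambda$. Applying Lemma 7 to one angle at a time gives

$$\mathbb E_D\,f_z(De^{\mathrm i\phi H})=\mathbb E_\theta\,f_z(U_\theta),\tag{6}$$

where the $\theta_{jl}$ are independent and distributed as $X_{\eta_{jl}}$.

Consider the graph of nonzero angles $\theta_{jl}$. Its edges are independent, and each is present with probability at most $\rho/n$, where

$$\rho=n\lambda N=\frac{32(T+1)}n\le\frac{n^{-1/(d+1)}}{10}.$$

Some vertex has degree greater than $d$ with probability at most $n\rho^{d+1}\le1/100$. There is a cycle with probability at most $\sum_{j\ge3}\rho^j\le1/900$. Otherwise the graph is a forest of maximum degree at most $d$. Its edges then split into $d$ matchings, so $U_\theta$ has depth $d$ and $|1-f_z(U_\theta)|\le1/3$.

By (6), for all $|\phi|\le8$,

$$\big|1-\mathbb Ef_z(De^{\mathrm i\phi H})\big|\le\frac13+2\Big(\frac1{100}+\frac1{900}\Big)<\frac12 .$$

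Lemma 6 now gives $T+1\ge n/(45\sqrt3)>n/320$, a contradiction. ∎
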